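# THE BEST Q-LINEAR RATE OF SELECTION RULES FOR NONSMOOTH GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the method $0\in f(x_k)+F(x_{k+1})$, where $f$ is Lipschitz with constant $K$, the map $F$ has closed graph, $F^{-1}$ is Aubin continuous with constant $M$, and $\lambda=MK<1$. Q-linearly convergent sequences are known to exist, but their construction uses the solution. We ask what can be achieved by a rule that knows the solution sets of the subproblems only at and near its own iterates.

In every Banach space, asymptotically shortest steps converge locally with Q-factor at most
$$q(\lambda)=\min\Big\{\frac{\lambda(1+\lambda)}{1-\lambda},\ 2+\lambda\Big\}.$$
We prove that no deterministic rule guarantees a smaller factor in $\mathbf R^3$ with the maximum norm. In this space, and in every Hilbert space of dimension at least three, a rule can guarantee Q-linear convergence if and only if $\lambda<\sqrt2-1$. Randomization improves neither this threshold nor the factor below it.

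*Mathematics Subject Classification:* 47H04, 49J53, 65K10.
*Key words:* Generalized equation, Aubin continuity, Q-linear convergence, selection rule, lower bound.

## 1. Introduction

Let $X$ be a Banach space, $Y$ a normed space, $f:X\to Y$ a function and $F:X\to2^Y$ a set-valued map. We are concerned with the problem
$$\text{find } x\in X \text{ such that } 0\in f(x)+F(x), \tag{1}$$
and with the derivative-free method
$$0\in f(x_k)+F(x_{k+1}),\qquad k=0,1,\dots \tag{2}$$

R. T. Marinov, in [7], studied (2) near a solution $x^*$. In the basic case of his theorem, $f$ is $K$-Lipschitz, $F^{-1}$ is Aubin continuous with constant $M$, and $\lambda=MK<1/2$. He showed that for every $c\in(2\lambda,1)$ and every $x_0$ near $x^*$, *some* sequence satisfying (2) obeys $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|$. A standard argument gives this for $\lambda<c<1$: among the solutions of (2), take one almost nearest to $x^*$. Existence theorems of this kind for more general schemes were given by A. L. Dontchev and R. T. Rockafellar [3, Chapter 6], [4], and by R. Cibulka, M. Fabian and A. Y. Kruger [2].

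Whoever runs (2), however, has to choose $x_{k+1}$ without knowing $x^*$. The choice causes little difficulty under strong metric subregularity [4], but then the solution is isolated. For non-isolated solutions the usual choice is an almost shortest step. It goes back to S. B. Nadler [8] and gives R-linear convergence. M. H. Rashid, S. H. Yu, C. Li and S. Y. Wu, in [12], used shortest steps in Newton's method.

D. R. Luke, N. H. Thao and M. K. Tam, in [6], proved linear decrease of the distance to the fixed point set; see also [5]. They assume subregularity and an almost averaging property, which forces the map to be single-valued at its fixed points. Complexity results are available for the residual of single-valued contractions [11] and for approximate fixed points of set-valued ones [13]. To our knowledge, the following question has not been considered.

*Can the Q-linearly convergent sequences of (2) be found from the information that the method itself produces, and with what factor?*

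We allow any rule that knows the whole solution set of the subproblem at, and arbitrarily near, each of its iterates so far. It has no other access to the problem, and it may converge to any solution. Put
$$q(\lambda)=\min\Big\{\frac{\lambda(1+\lambda)}{1-\lambda},\ 2+\lambda\Big\},\qquad 0<\lambda<1. \tag{3}$$
Then $q(\lambda)>\lambda$, and $q(\lambda)<1$ exactly when $\lambda<\sqrt2-1$.

Standard estimates show that the nearest-point rule has Q-factor at most $q(\lambda)$. Our main result is that this simple bound is the best possible over all deterministic rules. This holds for every $\lambda$ in $\ell_\infty^3$, and for $\lambda\le\sqrt2-1$ in Hilbert spaces of dimension at least three. In the same spaces, randomized rules cannot guarantee less than $\min\{q(\lambda),1\}$. In particular, for $\sqrt2-1\le\lambda<1/2$ every rule fails to converge Q-linearly on some equation in Euclidean $\mathbf R^3$ that satisfies all hypotheses of [7]. On the other hand, if $X$ is a Hilbert space and $F^{-1}$ has convex values, the nearest-point rule has factor at most $2\lambda$ throughout the range $\lambda<1/2$ of [7].

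Section 2 contains the definitions and two classical tools. In Section 3 we construct finite families of contractions that force one bad step. Section 4 gives the upper bounds, and Section 5 the lower bounds.

All spaces are real, $\ell_\infty^3$ is $\mathbf R^3$ with the maximum norm, and $B_r(x)$ is the closed ball with centre $x$ and radius $r$. We write $e(C,A)=\sup_{x\in C}\operatorname{dist}(x,A)$ for the excess.

## 2. Preliminaries

**Definition 2.1.** *A map $\Gamma:Y\to2^X$ is Aubin continuous at $(y_0,x_0)\in\operatorname{graph}\Gamma$ with constant $M$ if there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that*
$$e(\Gamma(y)\cap U,\Gamma(y'))\le M\|y-y'\|\qquad\text{for all } y,y'\in V.$$

We measure convergence by the asymptotic Q-factor; compare [10, Chapter 9].

**Definition 2.2.** *If $x_k\to\bar x$, the Q-factor $Q$ of $\{x_k\}$ is the infimum of the numbers $c\ge0$ such that $\|x_{k+1}-\bar x\|\le c\|x_k-\bar x\|$ for all large $k$. We put $Q=\infty$ if there is no such $c$ or if the sequence diverges. The convergence is Q-linear if $Q<1$.*

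Set $T(x)=F^{-1}(-f(x))$. Then (1) reads $x\in T(x)$, and (2) reads $x_{k+1}\in T(x_k)$. Two set-valued maps have the same *germ* at $x$ if they coincide on a neighborhood of $x$.

**Definition 2.3.** *A rule chooses $x_{k+1}\in T(x_k)$ as a function of $x_0,\dots,x_k$ and of the germs of $T$ at these points. A randomized rule also depends, measurably, on a random seed independent of $T$.*

A rule may depend on $X$ and $\lambda$, and its memory and computing power are unrestricted. This is the local oracle model of A. S. Nemirovsky and D. B. Yudin [9]. The general idea of building a problem in response to the algorithm is also theirs.

Let $\mathcal C_\lambda(X)$ be the class of maps $T:X\to2^X$ with nonempty compact values such that $e(T(x),T(y))\le\lambda\|x-y\|$ for all $x,y\in X$. Every such map arises from (1) with
$$Y=X,\qquad f(x)=-x,\qquad F=T^{-1}. \tag{4}$$

We need Kirszbraun's extension theorem and its coordinatewise counterpart [1, Chapter 1], as well as Lévy's form of the Borel–Cantelli lemma [14, Theorem 12.15].

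**Lemma 2.4.** *Let $X$ be a Hilbert space or $\ell_\infty^3$. Every $\lambda$-Lipschitz map from a subset of $X$ into $X$ has a $\lambda$-Lipschitz extension to $X$.*

**Lemma 2.5.** *Let $\{\mathcal F_j\}$ be a filtration and $E_j\in\mathcal F_j$. Almost surely, infinitely many $E_j$ occur if and only if $\sum_j\mathbf P(E_j\mid\mathcal F_{j-1})=\infty$.*

## 3. Basic Trap Theorem

Imagine a rule that stands at $0$, chooses a point $a$, and then chooses a point $p$. We look for contractions that agree with what it has seen, and for which one of these two steps is bad whichever fixed point is eventually approached.

**Definition 3.1.** *Let $0<\lambda<1$ and $q>0$. A $(\lambda,q)$-trap in $X$ consists of a nonempty finite set $A\subset X\setminus\{0\}$, nonempty finite sets $P_a\subset X\setminus\{a\}$ for $a\in A$, and, for each pair $\sigma=(a,p)$ with $a\in A$ and $p\in P_a$, of $\lambda$-Lipschitz maps $h_{\sigma,1},\dots,h_{\sigma,N}:X\to X$ such that*

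(T1) $\{h_{\sigma,i}(0):i\le N\}=A$ *and* $\{h_{\sigma,i}(a):i\le N\}=P_a$;

(T2) *their fixed points $z_{\sigma,1},\dots,z_{\sigma,N}$ are distinct, and each $z=z_{\sigma,i}$ satisfies*
$$\|a-z\|\ge q\|z\|\qquad\text{or}\qquad\|p-z\|\ge q\|a-z\|.$$

By (T1), none of these fixed points is $0$ or $a$.

**Theorem 3.2.** *A $(\lambda,q(\lambda))$-trap exists in each of the following cases:*

(a) $X=\ell_\infty^3$ *and* $0<\lambda<1$;

(b) *$X$ is a Hilbert space, $\dim X\ge3$ and $0<\lambda\le\sqrt2-1$;*

(c) *$X$ is a Hilbert space, $\dim X\ge2$ and $\lambda=\sqrt2-1$.*

*In each case $N$ and the number of pairs do not depend on $\lambda$.*

**Proof.** Write $q=q(\lambda)$. All points of $A$ will have norm $1+\lambda$. Given $a\in A$, denote by $[u,v,z]$ a $\lambda$-Lipschitz self-map of $X$ with $0\mapsto u$, $a\mapsto v$ and $z\mapsto z$. By Lemma 2.4 it exists provided that
$$\|u-v\|\le\lambda(1+\lambda),\qquad\|u-z\|\le\lambda\|z\|,\qquad\|v-z\|\le\lambda\|a-z\|. \tag{5}$$

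For $\|v-a\|\le\lambda(1+\lambda)$ put
$$w(v)=a+\frac{v-a}{1+\lambda}.$$
Then $\|a-w(v)\|\le\lambda$, hence $\|w(v)\|\ge1$. Also $v-w(v)=\lambda(w(v)-a)$. So $[a,v,w(v)]$ exists.

Each of our families contains one map of this form. Its other maps have distinct fixed points $b$ with $\|b\|=1$ and $\|a-b\|\ge q$. These points satisfy the first inequality in (T2), and they differ from $w(v)$ because $q>\lambda$. To obtain (T2) it will therefore suffice to check that
$$\|p-w(v)\|\ge\lambda q. \tag{6}$$

(a) We have $\lambda<q\le2+\lambda$ and $(1-\lambda)q\le\lambda(1+\lambda)$. Writing $q=(1-\lambda)q+\lambda q$, we also get $q-\lambda\le2\lambda(1+\lambda)$. Let $A=\{a,a'\}$, where
$$a=(1+\lambda,\,1-\lambda,\,1-q),\qquad a'=(1+\lambda,\,1-q,\,1-\lambda).$$
Exchanging the last two coordinates exchanges $a$ and $a'$, so we need only treat $a$. For $b=(1,\,1+\lambda-q,\,1)$ we have
$$\|b\|=1,\qquad\|a'-b\|=\lambda,\qquad\|a-b\|=q,\qquad\|a-a'\|=q-\lambda.$$
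Hence the cubes $B_{\lambda(1+\lambda)}(a)$, $B_{\lambda(1+\lambda)}(a')$ and $B_{\lambda q}(b)$ meet pairwise. Their intersection is thus a nonempty box. It does not contain $a$, and its first side is $[1-\lambda^2,\,1+\lambda q]$. Let $P_a=\{p^-,p^+\}$ consist of two points of this box with first coordinates $1-\lambda^2$ and $1+\lambda q$.

Given $p\in P_a$, let $v$ be the other point of $P_a$. Take the maps $[a',p,b]$, which satisfies (5), and $[a,v,w(v)]$. The first coordinates of $w(p^-)$ and $w(p^+)$ are $1$ and $1+\lambda(q+\lambda)/(1+\lambda)$. Consequently
$$\|p^+-w(p^-)\|\ge\lambda q,\qquad\|p^--w(p^+)\|\ge\lambda\,\frac{q+\lambda(2+\lambda)}{1+\lambda}\ge\lambda q,$$
which is (6).

(b) Now $q=\lambda(1+\lambda)/(1-\lambda)\le1$. Choose unit vectors $b_1,b_2,b_3$ whose mutual inner products all equal
$$\frac{1+(1+\lambda)^2-q^2}{2(1+\lambda)}\in(0,1).$$
Let $A$ consist of the points $a_i=(1+\lambda)b_i$, so that $\|a_i-b_j\|=q$ for $i\ne j$. For $a=a_i$, let $P_a$ consist of the two points
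$$p_j=\lambda a+(1-\lambda)b_j,\qquad j\ne i.$$
Then $\|p_j-a\|=\lambda(1+\lambda)$, $\|p_j-b_j\|=\lambda q$ and $\|a_j-b_j\|=\lambda$. By the parallelogram law,
$$\|a_j-p_j\|^2=\lambda^2\|2b_j-a\|^2=\lambda^2\big(2+2q^2-(1+\lambda)^2\big)\le\lambda^2(1+\lambda)^2,$$
since
$$(1+\lambda)^2-1-q^2=\frac{2\lambda(1-2\lambda-\lambda^2)}{(1-\lambda)^2}\ge0.$$
So $[a_j,p_j,b_j]$ exists.

For $p=p_j$ let $l$ be the third index, and take
$$[a_j,p_j,b_j],\qquad[a_l,p_l,b_l],\qquad[a,p_l,w(p_l)].$$
The vectors $u_j=(b_j-a)/q$ and $u_l=(b_l-a)/q$ have norm one, and $\|u_j-u_l\|\ge\|b_j-b_l\|$ because $q\le1$. Any unit vectors $u,u'$ satisfy $\|(1+\lambda)u-u'\|^2=\lambda^2+(1+\lambda)\|u-u'\|^2$. Therefore
$$\|p_j-w(p_l)\|=\lambda\|(1+\lambda)u_j-u_l\|\ge\lambda\|(1+\lambda)b_j-b_l\|=\lambda q.$$

(c) Here $q=1$ and $1+\lambda=\sqrt2$. In a plane of $X$ put $b_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ for $-3\le j\le4$, and let $A$ consist of the points $a_j=\sqrt2\,b_j$. By symmetry we need only treat $a=a_0$. We have $\|a-b_j\|\ge1$ for $j\neq0$, with equality for $j=\pm1$.

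Define $p_{\pm1}$ as in (b). The computation made there shows that $[a_{\pm1},p_{\pm1},b_{\pm1}]$ exist. For $|j|\ge2$ put $p_j=a_j-\lambda a$, so that $x\mapsto a_j-\lambda x$ serves as $[a_j,p_j,b_j]$. Let $P_a=\{p_j:j\ne0\}$.

Given $p\in P_a$, take these seven maps together with $[a,v,w(v)]$, where $v\in\{p_1,p_{-1}\}\setminus\{p\}$. If $p=p_{\pm1}$, then $p-a$ is orthogonal to $v-a$, whence $\|p-w(v)\|\ge\|a-w(v)\|=\lambda$. Otherwise the first coordinate of $p$ is negative, while that of $w(v)$ is at least $1$. In both cases (6) holds. □

In order to place traps inside one another, we make their maps locally constant at the relevant points.

**Proposition 3.3.** *Suppose that a Banach space $X$ has a $(\lambda',q')$-trap, and let $\lambda'<\lambda<1$ and $0<q<q'$. Then there are $\eta\in(0,1)$ and a $(\lambda,q')$-trap, with the same $N$ and the same number of pairs, such that for all $\sigma=(a,p)$ and $i$:*

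(F1) $h_{\sigma,i}(x)=0$ *for* $\|x\|\ge1$;

(F2) *the balls $B_\eta(0),B_\eta(a),B_\eta(z_{\sigma,1}),\dots,B_\eta(z_{\sigma,N})$ are disjoint and lie in $B_1(0)$, and $h_{\sigma,i}$ is constant on each of $B_\eta(0)$, $B_\eta(a)$ and $B_\eta(z_{\sigma,i})$;*

(F3) *if $x\in B_\eta(0)$ and $y\in B_\eta(z_{\sigma,i})$, then $\|a-y\|\ge q\|x-y\|$ or $\|p-y\|\ge q\|a-y\|$.*

**Proof.** Choose $\gamma>0$ with $\lambda'(1+\gamma)^3+\gamma\le\lambda$. Put $\chi(t)=\min\{1,\max\{0,1+\gamma\log t\}\}$ for $t>0$, and $\chi(0)=0$. The inequality $\log u\le u-1$ gives
$$t\,|\chi(t')-\chi(t)|\le\gamma(t'-t)\qquad(0\le t\le t'). \tag{7}$$
Hence, for $r>0$, the map $\psi_y(x)=y+\chi(\|x-y\|/r)(x-y)$ is $(1+\gamma)$-Lipschitz. It equals $y$ near $y$, maps $B_r(y)$ into itself, and is the identity elsewhere.

Let $h=h_{\sigma,i}$ and $z=z_{\sigma,i}$. For small $r$, the map $\tilde h=h\circ\psi_0\circ\psi_a\circ\psi_z$ is constant near each of $0,a,z$ and agrees with $h$ at these points.

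Take $R_0$ larger than the norms of all the points $a$ and $z$, and so large that every $\tilde h$ satisfies $\|\tilde h(x)\|\le\max\{\|x\|,R_0\}$ on $X$. Put $R=R_0\exp(1/\gamma)$ and replace $\tilde h$ by
$$x\mapsto\big(1-\chi(\|x\|/R)\big)\tilde h(x).$$
This map equals $\tilde h$ on $B_{R_0}(0)$ and vanishes for $\|x\|\ge R$. Applying (7) to numbers of the form $\max\{\|x\|,R_0\}/R$, we see that its Lipschitz constant is at most $\lambda'(1+\gamma)^3+\gamma$.

Finally, rescale the whole trap by $1/R$. Then (T1), (T2) and (F1) hold, and so does (F2) for small $\eta$. Since $q<q'$ and $z\notin\{0,a\}$, property (F3) follows from (T2) by continuity, after decreasing $\eta$. □

## 4. Local convergence analysis of the nearest-point rule

Let $x^*$ be a solution of (1). We assume:

(A1) $f$ is Lipschitz with constant $K$ near $x^*$.

(A2) $F$ has closed graph.

(A3) $F^{-1}$ is Aubin continuous at $(-f(x^*),x^*)$ with constant $M$.

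(A4) $\lambda=MK\in(0,1)$.

For $\lambda<1/2$ these are the hypotheses of [7] with the auxiliary function $g$ of that paper equal to zero. For $T\in\mathcal C_\lambda(X)$, equation (4) satisfies them at every solution, with $K=1$ and $M=\lambda$.

Since nearest points need not exist, we fix a nonincreasing sequence $\theta_k\to1$ with $\theta_0\lambda<1$, and require
$$x_{k+1}\in T(x_k),\qquad\|x_{k+1}-x_k\|\le\theta_k\operatorname{dist}(x_k,T(x_k)). \tag{8}$$

**Theorem 4.1.** *Under* (A1)–(A4) *there is $\delta>0$ such that the following holds for every $x_0\in B_\delta(x^*)$. Each step* (8) *can be performed if $\theta_k>1$ or if the distance is attained. Every sequence satisfying* (8) *converges to a solution $\bar x$ of* (1), *with $Q\le q(\lambda)$. If $\theta_k\equiv1$, then for all $k$*
$$\|x_{k+1}-\bar x\|\le q(\lambda)\|x_k-\bar x\|.$$
*If, in addition, $X$ is a Hilbert space, $F^{-1}$ has convex values and $\lambda\le1/2$, then $q(\lambda)$ can be replaced here by*
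$$\frac{\lambda}{\lambda^2+(1-\lambda)^2}\le2\lambda.$$

**Proof.** The values of $T$ are closed, and there is $R>0$ such that
$$e(T(x)\cap B_R(x^*),T(y))\le\lambda\|x-y\|\qquad(x,y\in B_R(x^*)). \tag{9}$$
If $x,z\in B_R(x^*)$ and $z\in T(z)$, it follows that
$$\operatorname{dist}(x,T(x))\le(1+\lambda)\|x-z\|. \tag{10}$$

Choose $\delta$ with $\delta+\theta_0(1+\lambda)\delta/(1-\theta_0\lambda)\le R$, and write $s_k=\|x_{k+1}-x_k\|$. By (10), $s_0\le\theta_0(1+\lambda)\delta$. By (9) and induction, the iterates stay in $B_R(x^*)$, the sets $T(x_k)$ are nonempty, and $s_k\le\theta_k\lambda s_{k-1}$. Thus $x_k\to\bar x\in B_R(x^*)$.

Put $d_k=\|x_k-\bar x\|$. Since $\operatorname{dist}(x_{k+1},T(\bar x))\le\lambda d_k$, we have $\bar x\in T(\bar x)$. Summing the later steps, and using (10) with $z=\bar x$, we obtain
$$d_{k+1}\le\frac{\theta_k\lambda}{1-\theta_k\lambda}\,s_k,\qquad d_{k+1}\le d_k+s_k,\qquad s_k\le\theta_k(1+\lambda)d_k. \tag{11}$$
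These inequalities give both assertions about $q(\lambda)$.

In the convex case, (9) provides $u\in T(x_k)$ with $\|u-\bar x\|\le\lambda d_k$. As $x_{k+1}$ is the projection of $x_k$ onto $T(x_k)$, we have $\langle x_k-x_{k+1},x_{k+1}-u\rangle\ge0$. Hence
$$d_k^2\ge d_{k+1}^2+s_k^2-2\lambda s_kd_k. \tag{12}$$
Let $D=\lambda^2+(1-\lambda)^2\in[1/2,1)$ and suppose that $d_{k+1}>\lambda d_k/D$. By (11), $s_k>(1-\lambda)d_k/D\ge\lambda d_k$. The function $s\mapsto s^2-2\lambda sd_k$ increases for $s\ge\lambda d_k$. So the right side of (12) exceeds
$$\Big(\frac{\lambda^2+(1-\lambda)^2}{D^2}-\frac{2\lambda(1-\lambda)}{D}\Big)d_k^2=d_k^2,$$
a contradiction. □

For $T\in\mathcal C_\lambda(X)$ nearest points exist and (9) holds for every $R$. In that class the nearest-point rule therefore has $Q\le q(\lambda)$ from every starting point.

## 5. Optimality of the nearest-point rule

We come to the main result.

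**Theorem 5.1.** *Suppose that one of the following holds:*

(a) $X=\ell_\infty^3$, $0<\lambda<1$ *and* $q=q(\lambda)$;

(b) *$X$ is a Hilbert space, $\dim X\ge3$, $0<\lambda\le\sqrt2-1$ and $q=q(\lambda)$;*

(c) *$X$ is a Hilbert space, $\dim X\ge2$, $\sqrt2-1<\lambda<1$ and $q=1$.*

*Then:*

(i) *For every deterministic rule and every $x_0\in X$ there is $T\in\mathcal C_\lambda(X)$ for which the generated sequence has $Q\ge q$.*

(ii) *There is a random map $T\in\mathcal C_\lambda(X)$ such that, for every deterministic or randomized rule and every fixed $x_0\in X$, the generated sequence has $Q\ge\min\{q,1\}$ almost surely.*

The proof uses a tree of nested traps, which we describe first.

**The traps.** In cases (a) and (b) take $\lambda_n\to\lambda$ with $0<\lambda_n<\lambda$. In case (c) take $\lambda_n=\sqrt2-1$. Apply Theorem 3.2 with $\lambda_n$, and then Proposition 3.3. For each $n\ge0$ this yields a trap with $\lambda$-Lipschitz maps that satisfies (F1)–(F3) with constants $\eta_n$ and $q_n$, where $q_n<3$ and $q_n\to q$. All these traps have the same $N$ and the same number $L$ of pairs. Put
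$$m_n=(2N)^{n+1},\qquad r_0=1,\qquad r_{n+1}=\frac{(1-\lambda)\,r_n\,\eta_n^{2m_n+1}}{n+12}.$$

**The tree.** Give each finite word $v$ in the letters $1,\dots,N$ a *label* $(t,\sigma)$. If $v$ has length $n$, then $t\in\{1,\dots,m_n\}$ and $\sigma$ is a pair of the $n$-th trap. Set $\varepsilon_v=r_n\eta_n^{2t}$. Starting from $c_\emptyset=0$ and $H_\emptyset\equiv0$, define
$$D_v=B_{r_n}(c_v),\qquad c_{vi}=c_v+\varepsilon_vz_{\sigma,i},\qquad H_{vi}(x)=H_v(x)+\varepsilon_v\,h_{\sigma,i}\Big(\frac{x-c_v}{\varepsilon_v}\Big).$$
Note that $D_v$ and $H_v$ depend only on the labels of the proper prefixes of $v$.

By (F2), the balls $B_{\eta_n\varepsilon_v}(c_{vi})$, $i\le N$, are disjoint and lie in $B_{\varepsilon_v}(c_v)\subset\operatorname{int}D_v$. Their radius is at least $(n+12)r_{n+1}/(1-\lambda)$. By induction, distinct words $u,v$ of the same length $n$ satisfy
$$\|x-y\|\ge\frac{(n+10)\,r_n}{1-\lambda}\qquad(x\in D_u,\ y\in D_v). \tag{13}$$

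Each $H_v$ is $\lambda$-Lipschitz and equals $c_v$ on a neighborhood of $D_v$. Indeed, assume this for $v$. Then $H_{vi}$ equals $H_v$ outside $B_{\varepsilon_v}(c_v)$, and it is a rescaled translate of $h_{\sigma,i}$ on $\operatorname{int}D_v$. It is thus locally, hence globally, $\lambda$-Lipschitz. By (F2) it equals $c_{vi}$ on $B_{\eta_n\varepsilon_v}(c_{vi})$.

**The map.** For an infinite word $\alpha$, let $\alpha|n$ be its prefix of length $n$. By (F1) the maps $h_{\sigma,i}$ are bounded by $1$. So $H_{\alpha|n}(x)$ converges, uniformly in $\alpha$ and $x$, to a $\lambda$-Lipschitz map $H_\alpha(x)$. Define
$$T(x)=\{H_\alpha(x):\alpha\in\{1,\dots,N\}^{\mathbf N}\}.$$
Each value is a continuous image of a compact space, so $T\in\mathcal C_\lambda(X)$.

The fixed point of $H_\alpha$ is the common point $c_\alpha$ of the balls $D_{\alpha|n}$, and it is interior to each of them. Since $T$ has closed graph, every convergent sequence with $x_{k+1}\in T(x_k)$ converges to some $c_\alpha$.

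**What a rule sees.** If $\alpha$ begins with $u$, then $H_\alpha=H_u$ outside $D_u$. This has two consequences.

First, if $x$ belongs to only finitely many balls $D_v$, the labels of these words $v$ determine the germ of $T$ at $x$.

Second, let $J_v(x)$ be the set of values $H_\alpha(x)$ for which $\alpha$ does not begin with $v$. Near $D_v$, the map $J_v$ depends only on the labels of the proper prefixes of $v$. Near any point of $D_v\setminus\bigcup_iD_{vi}$ we have
$$T(x)=J_v(x)\cup\Big\{c_v+\varepsilon_vh_{\sigma,i}\Big(\frac{x-c_v}{\varepsilon_v}\Big):i\le N\Big\}. \tag{14}$$
Moreover, $\|H_\alpha(x)-x\|\ge(1-\lambda)\|x-c_\alpha\|$. So, by (13), for $v$ of length $n$,
$$\|x'-x\|\ge10r_n\qquad(x\in D_v,\ x'\in J_v(x)). \tag{15}$$

Now fix a deterministic rule and $x_0$. A word $v$ is *reached at time $k$* if $x_k$ is the first iterate in $D_v$. List the reached words as $v_1,v_2,\dots$, by time and then by length. If infinitely many are reached at one time, the list does not pass that time. By the first consequence above, the labels of $v_1,\dots,v_{j-1}$ determine whether $v_j$ exists. If it does, they also determine $v_j$, its time $k$, and $x_0,\dots,x_k$.

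Let $v$ have length $n$ and be reached at time $k$. Call its label $(t,\sigma)$, or just $t$, *clean* if
$$\|x_k-c_v\|\notin[\eta_n\varepsilon_v,\varepsilon_v]=[r_n\eta_n^{2t+1},r_n\eta_n^{2t}].$$
These intervals are disjoint, so at most one $t$ is not clean. If the label is clean, then $x_k\notin\bigcup_iD_{vi}$ by (F2).

**Proposition 5.2.** *Fix the labels of $v_1,\dots,v_{j-1}$. Let $v=v_j$ have length $n$ and be reached at time $k$, and fix a clean $t$ for $v$. Then:*

(a) *The point $x_{k+1}$ depends neither on the pair $\sigma$ of $v$ nor on the remaining labels. Either $x_{k+1}\in D_v$ or $\|x_{k+1}-x_k\|\ge10r_n$.*

(b) *One can choose $\sigma$ so that, whatever the remaining labels, for every $y\in\bigcup_iD_{vi}$ there is $l\ge k$ with*
$$x_l\in D_v,\qquad\|x_{l+1}-y\|\ge q_n\|x_l-y\|>0. \tag{16}$$

**Proof of Proposition 5.2.** Write $c=c_v$ and $\varepsilon=\varepsilon_v$. Call a step from $x_l\in D_v\setminus\bigcup_iD_{vi}$ to a point of $J_v(x_l)$ a *jump*. By (15), a jump satisfies
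$$\|x_{l+1}-y\|\ge8r_n\ge4\|x_l-y\|>0$$
for all $y\in\bigcup_iD_{vi}$, and so gives (16).

By (14), (T1), (F1) and (F2), the following descriptions hold for every $\sigma$:

- near a point of $D_v$ at distance greater than $\varepsilon$ from $c$, we have $T=J_v\cup\{c\}$;
- near a point at distance less than $\eta_n\varepsilon$ from $c$, we have $T=J_v\cup(c+\varepsilon A)$.

Since $t$ is clean, one of them applies at $x_k$. Together with (15), this proves (a).

In the first situation the rule either jumps, and then any $\sigma$ will do, or moves to $c$. So we may assume that $\|x_l-c\|<\eta_n\varepsilon$ for $l=k$ or $l=k+1$, and that nothing seen up to and including $x_l$ depends on $\sigma$.

From $x_l$ the rule either jumps, and again any $\sigma$ will do, or moves to $x_{l+1}=c+\varepsilon a$ with $a\in A$ independent of $\sigma$. In the latter case, consider only the pairs with first entry $a$. For all of them $x_{l+1}\in D_v\setminus\bigcup_iD_{vi}$, and
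$$T=J_v\cup(c+\varepsilon P_a)\quad\text{near }x_{l+1}.$$
So the next choice is the same for all these pairs. If it is a jump, any of them will do. Otherwise $x_{l+2}=c+\varepsilon p$ with $p\in P_a$, and we take $\sigma=(a,p)$. Then (F3), applied to $(x_l-c)/\varepsilon$ and $(y-c)/\varepsilon$, gives (16) with index $l$ or $l+1$. □

**Proof of Theorem 5.1.** When the sequence converges, we denote its limit by $\bar x=c_\alpha$ and put $d_k=\|x_k-\bar x\|$. Every prefix of $\alpha$ is then reached, since $\bar x$ is interior to its ball.

(i) Choose the labels of $v_1,v_2,\dots$ in turn, each with a clean $t$ and with the pair given by Proposition 5.2(b). Label the other words arbitrarily. As these labels are clean, at most one word is reached at each time. So the list contains all reached words.

If the sequence diverges, then $Q=\infty$. Otherwise apply (16) with $v=\alpha|n$ and $y=\bar x$. We obtain indices $l_n$ with
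$$0<d_{l_n}\le2r_n,\qquad d_{l_n+1}\ge q_nd_{l_n}.$$
The first relation forces $l_n\to\infty$, and the second then gives $Q\ge q$.

(ii) Choose all labels independently and uniformly. The resulting random map depends on neither the rule nor $x_0$. By conditioning on the seed, it suffices to treat a deterministic rule.

Let $\mathcal F_j$ be generated by the first $j$ words of the list and their labels. Given $\mathcal F_{j-1}$, the word $v_j$ is determined. Its label is still uniform, because it has not been used. Events concerning a nonexistent $v_j$ are understood not to occur.

If $v_j$ has length $n$, the conditional probability that its label is not clean is at most $1/m_n$. There are $N^n$ words of length $n$, and $\sum_nN^n/m_n<\infty$. By Lemma 2.5, almost surely all but finitely many labels in the list are clean.

If infinitely many words were reached at one time, then at the first such time none of their labels would be clean. Hence, almost surely, finitely many words are reached at each time and the list contains all reached words. If the list is infinite, both the time and the length of $v_j$ then tend to infinity.

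Let $E_j$ be the event that $v_j$ has a clean label and $x_{k+1}\in D_{v_j}$, where $k$ is the time of $v_j$. For each history and each clean $t$, fix one pair as in Proposition 5.2(b). Let $E_j'$ be the event that $E_j$ occurs and $v_j$ carries this pair. By Proposition 5.2(a), both events belong to $\mathcal F_j$, and $E_j$ depends on the label of $v_j$ only through $t$. Therefore
$$\mathbf P(E_j'\mid\mathcal F_{j-1})=\frac1L\,\mathbf P(E_j\mid\mathcal F_{j-1}).$$
By Lemma 2.5, almost surely, if infinitely many $E_j$ occur then so do infinitely many $E_j'$.

Take an outcome with all these almost sure properties, and suppose that $Q<\kappa<\min\{q,1\}$. Then $d_{k+1}\le\kappa d_k$ for all large $k$.

For large $n$, the word $\alpha|n$ has a clean label, and at its time $k$
$$\|x_{k+1}-x_k\|\le2d_k\le4r_n.$$
By Proposition 5.2(a), the corresponding event $E_j$ occurs. Thus infinitely many $E_j$ occur, and hence infinitely many $E_j'$.

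Consider a large $j$ for which $E_j'$ occurs. Let $n$ and $k$ be the length and the time of $v=v_j$. Both $x_k$ and $x_{k+1}$ lie in $D_v$, so
$$(1-\kappa)d_k\le\|x_{k+1}-x_k\|\le2r_n.$$
We have $\bar x\in D_{\alpha|n}$ and, $j$ being large, $n+10>2/(1-\kappa)$. So (13) forces $\alpha|n=v$, and hence $\bar x\in\bigcup_iD_{vi}$. Now (16) gives $l\ge k$ with $d_{l+1}\ge q_nd_l>0$. Since $q_n>\kappa$ for large $j$, this is a contradiction. □

Combining Theorems 4.1 and 5.1, we obtain the answer to the question of the introduction.

**Corollary 5.3.** *Let $X$ be $\ell_\infty^3$ or a Hilbert space of dimension at least three, and let $0<\lambda<1$. There is a deterministic or randomized rule that converges Q-linearly, almost surely, for every $T\in\mathcal C_\lambda(X)$ and every starting point if and only if $\lambda<\sqrt2-1$. In that range the least Q-factor that can be guaranteed is $\lambda(1+\lambda)/(1-\lambda)$, and the nearest-point rule attains it.*

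**Remark 5.4.** Starting closer to a solution does not help. If $X$ is separable, Theorem 5.1(ii) yields a single map $T$ on which every member of a given countable family of deterministic rules has $Q\ge\min\{q,1\}$ from a dense set of starting points. Yet this $T$ is a union of single-valued $\lambda$-contractions. So every solution is the limit, from every starting point, of a sequence (2) with Q-factor at most $\lambda$.

**Remark 5.5.** The dimension in Theorem 5.1(c) cannot be lowered. For $T\in\mathcal C_\lambda(\mathbf R)$ the function $x\mapsto\min T(x)$ is a $\lambda$-contraction, and it defines a rule with $Q\le\lambda$. The lower bounds concern rules in the sense of Definition 2.3, and do not cover procedures that use a global description of $F$ or solve additional subproblems away from the iterates. We do not claim that the bound for convex values in Theorem 4.1 is sharp.
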